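# AN ALMOST LINEAR TIME SOLVER FOR DUAL-DUAL MIXED FORMULATIONS WITH δ-MONOTONE CONSTITUTIVE LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear two-fold saddle point systems produced by the lowest order dual-dual mixed method for $-\operatorname{div}a(x,\nabla u)=f$. The law $a$ is assumed to be $\delta$-monotone on each element, with a common $\delta$: the angle between an increment of the gradient and the resulting increment of the flux stays away from $\pi/2$. The law need not have a potential, be Lipschitz continuous or be strongly monotone, and its size may jump arbitrarily between elements. We construct an iteration that never inverts the law and halves an error bound with a bounded number of applications of a nonlinear network preconditioner. On any shape-regular simplicial mesh with $N$ elements, it reduces the error by a factor $\varepsilon$ in $N^{1+o(1)}\log(1/\varepsilon)$ operations, after an initialization that depends only on the double logarithm of the range of the data. We assume exact arithmetic and exact element integrals.

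*2020 Mathematics Subject Classification.* 65N22, 65N30, 65H10, 47H05.

*Key words and phrases.* Dual-dual formulation, monotone operator, nonlinear preconditioning, minimum cost flow.

## 1. Introduction

Dual-dual mixed methods approximate the gradient, the flux and the solution of an elliptic problem as three separate unknowns. Their main attraction is that they apply when the flux is a nonlinear function of the gradient with no explicit inverse; see [13]. Gatica and Heuer [12] solved the discrete systems in the linear case. They showed that a conjugate gradient method, preconditioned by the graph Laplacian $BB^*$, needs a number of steps that is independent of the mesh size. Their bound depends on the coefficient, and their method does not cover the nonlinear laws that motivate the formulation.

Here we treat the nonlinear case. Our structural hypothesis is that, on each element,

$$(a(\xi)-a(\eta))\cdot(\xi-\eta)\ \ge\ \delta\,|a(\xi)-a(\eta)|\,|\xi-\eta|\qquad\text{for all }\xi,\eta, \tag{1.1}$$

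with a known $\delta\in(0,1]$. Such maps are called *$\delta$-monotone* [16]. The condition limits the anisotropy of the law, but not its size. It admits singular and degenerate power laws, exponents and weights that change from element to element, and laws that are not the gradient of any energy.

For the lowest order method on a shape-regular mesh with $N$ simplices, we show that the error can be reduced by a factor $\varepsilon$ in

$$N^{1+o(1)}\log(1/\varepsilon)+O\big(N\log N\,(\log\log\Lambda)^2\big)$$

exact operations and element evaluations. The error is measured in the distance induced by the law. The number $\Lambda$ bounds the range of the data and enters only through the initialization. The constants depend only on $\delta$, the dimension and the shape regularity. No mesh hierarchy is needed.

Let us compare this with earlier work. For linear scalar problems, Boman, Hendrickson and Vavasis [4] obtained nearly linear cost for arbitrary jumps between elements, by reduction to the Laplacian solver of Spielman and Teng [20]. Our theorem is a nonlinear counterpart of theirs. For Lipschitz continuous, strongly monotone laws, the Zarantonello iteration leads to solvers of optimal cost, with constants that depend on the global Lipschitz and monotonicity bounds [6, 11]. For the $p$-Laplacian there are relaxed Kačanov schemes [2, 9] and barrier methods [17]. The closest results in optimization are iterative refinement for $\ell_p$ and more general losses [1, 14], and the almost linear time algorithm for edge-separable convex flows [7]. All these methods for degenerate problems minimize an energy. For degenerate laws without a potential, we know of no earlier iteration with a linear rate independent of the mesh, even when the law does not depend on $x$.

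The difficulty is that the right norm changes with the iterate, and there is no energy to measure progress. We therefore freeze a non-Hilbertian norm, read off from the law at the current iterate and at the scale of the current error. This resembles the quasi-norms and shifted $N$-functions of [3, 8]. Kovalev's theorem [16] that $\delta$-monotone maps are quasisymmetric gives uniform convexity and smoothness estimates in this norm. An inexact form of dual averaging [18, 19] then halves the error bound in a bounded number of steps. We restart as in [15], but with a new norm. The role of $BB^*$ is taken by a network of nonlinear resistors, which we reduce to minimum cost flow problems with polynomially bounded data. The flow algorithms [5, 10] are used as black boxes.

The paper is organized as follows. Section 2 defines the iteration for abstract nonlinear systems of dual-dual type and bounds its number of steps (Theorem 2.3). Section 3 constructs the preconditioner (Theorem 3.3) and estimates the total cost (Theorem 3.4). Section 4 applies these results to the mixed method (Theorem 4.1) and to conforming linear elements (Corollary 4.3), and ends with examples and limitations.

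## 2. Iterative solution of nonlinear dual-dual type systems

We consider systems of the form

$$A_1(x_1)+B_1^*x_2=f_1,\qquad B_1x_1+B^*x_3=f_2,\qquad Bx_2=f_3, \tag{2.1}$$

where $B_1$ and $B$ are surjective matrices. Vectors $z\in\mathbb R^m$ in the space of $x_1$ consist of $N$ blocks $z_T\in\mathbb R^k$, with $k\ge2$ fixed, and $A_1$ acts on each block separately. We write $(\cdot,\cdot)$ for the Euclidean product of $\mathbb R^m$.

Let $V:=\{y: B_1y\in\operatorname{range}B^*\}$, so that $V^\perp=B_1^*(\ker B)$. Choose $z^0$ and $x_2^0$ with $B_1z^0-f_2\in\operatorname{range}B^*$ and $Bx_2^0=f_3$. With $A(z):=A_1(z)+B_1^*x_2^0-f_1$, the system (2.1) is equivalent to finding $x_1=z^*$ such that

$$z^*\in z^0+V,\qquad A(z^*)\in V^\perp. \tag{2.2}$$

We make the following assumption.

**(A1)** Every block $A_T:\mathbb R^k\to\mathbb R^k$ of $A$ is nonconstant and $\delta$-monotone.

Errors are measured by

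$$D(z,z'):=(A(z)-A(z'),z-z').$$

In Sections 2 and 3, the positive constants $c$ and $C$ depend only on $\delta$ and $k$, and $X\simeq Y$ means $cY\le X\le CY$.

The first lemma is due to Kovalev [16]. We include a proof of the form that we need.

**Lemma 2.1.** *Let $a:\mathbb R^k\to\mathbb R^k$, $k\ge2$, be nonconstant and $\delta$-monotone. Then $a$ is injective, and there is $\alpha=\alpha(\delta)\in(0,1]$ such that, with $\omega(\lambda):=\max\{\lambda^\alpha,\lambda^{1/\alpha}\}$,*

$$|a(z)-a(x)|\le C\,\omega\Big(\frac{|z-x|}{|y-x|}\Big)\,|a(y)-a(x)|\qquad(x\ne y). \tag{2.3}$$

*If $x'$ and $y'$ lie within distance $K|x-y|$ of $x$, and $\lambda:=|x'-y'|/|x-y|$, then*

$$C_K^{-1}\lambda^{1/\alpha}\le\frac{|a(x')-a(y')|}{|a(x)-a(y)|}\le C_K\lambda^\alpha, \tag{2.4}$$

*where $C_K$ depends only on $K$ and $\delta$.*

*Proof.* Put $\vartheta:=\delta/8$. We first show that

$$\Big|z-\frac{x+y}2\Big|\le\vartheta|x-y|\quad\Longrightarrow\quad|a(z)-a(x)|\le\frac2\delta\,|a(y)-a(x)|. \tag{2.5}$$

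Let $\mathbf e:=(y-x)/|y-x|$. The vectors $z-x$ and $y-z$ are positive multiples of $\mathbf e+u$ and $\mathbf e-u$, for some $u$ with $|u|\le\delta/4$. Hence (1.1) gives

$$(a(z)-a(x))\cdot\mathbf e\ge\tfrac\delta2|a(z)-a(x)|,\qquad (a(y)-a(z))\cdot\mathbf e\ge0 .$$

Adding these inequalities proves (2.5).

Next, suppose that $|a-a(x)|\le M$ on a closed ball with center $o$ and radius $\rho$. Let $z=o+(1+s)\rho u$ with $|u|=1$ and $0<s\le\vartheta^2/2$. Take a unit vector $u'\perp u$ and set $x_\pm:=o+\rho(u\cos\vartheta\pm u'\sin\vartheta)$. The distance from $z$ to the midpoint of $x_+$ and $x_-$ is at most $\rho\vartheta^2\le\vartheta|x_+-x_-|$. By (2.5), $|a-a(x)|\le(1+4/\delta)M$ on the concentric ball of radius $(1+\vartheta^2/2)\rho$.

Start from the ball in (2.5) and repeat this enlargement. If $a(x)=a(y)$, we find that $a$ is constant. So $a$ is injective. A number of repetitions depending only on $\delta$ gives $H=H(\delta)$ with

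$$|a(z)-a(x)|\le H|a(y)-a(x)|\qquad\text{whenever }|z-x|\le2|y-x|. \tag{2.6}$$

The function $g(t):=(a(x+t\mathbf e)-a(x))\cdot\mathbf e$ is increasing. By (1.1) and (2.6), used with the base points $x+t\mathbf e$ and $x$,

$$(1+\delta/H)\,g(t)\le g(2t)\le (H/\delta)\,g(t)\qquad(t>0).$$

Thus $g(\lambda t)\le C\omega(\lambda)g(t)$ for a suitable $\alpha$. Since $|a(z)-a(x)|\simeq g(|z-x|)$ by (2.6), we obtain (2.3).

Finally, choose $y''$ with $|y''-x'|=|y-x|$. By (2.3) and the triangle inequality, $|a(y'')-a(x')|$ and $|a(y)-a(x)|$ agree up to a factor depending on $K$ and $\delta$. Comparing $y'$ and $y''$ in both directions by (2.3), with base point $x'$, gives (2.4). □

By the lemma, $A$ is continuous, strictly monotone and coercive. The Browder–Minty theorem shows that $A$ is bijective and that (2.2) has a unique solution.

We now define the frozen norm. Fix $z\in z^0+V$ and $E>0$. With $\mathbf e_i$ denoting the coordinate vectors, put

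$$g_T(t):=\frac{(A_T(z_T+t\mathbf e_1)-A_T(z_T))\cdot\mathbf e_1}{E},\qquad \varphi_T(t):=t\,g_T(t),\qquad \Phi(y):=\sum_T\varphi_T(|y_T|).$$

Lemma 2.1 gives

$$g_T(\lambda t)\le C\omega(\lambda)g_T(t),\qquad |A_T(z_T+y_T)-A_T(z_T)|\simeq E\,g_T(|y_T|),\qquad D(z+y,z)\simeq E\,\Phi(y). \tag{2.7}$$

For $y\neq0$ define $\|y\|>0$ by $\Phi(y/\|y\|)=1$, and let $\|0\|:=0$. It follows from (2.7) that

$$c\min\{\|y\|^{1+\alpha},\|y\|^{1+1/\alpha}\}\le\Phi(y)\le C\max\{\|y\|^{1+\alpha},\|y\|^{1+1/\alpha}\} \tag{2.8}$$

and that $\Phi(y+y')\le C(\Phi(y)+\Phi(y'))$. Hence $\|y+y'\|\le C(\|y\|+\|y'\|)$. Strictly speaking, $\|\cdot\|$ is only a quasi-norm, which is all we use. Its dual on $V$ is

$$\|r\|_*:=\max\{(r,y):\ y\in V,\ \|y\|\le1\}.$$

We also need the nonlinear diagonal of $A$. For a coordinate $i$ in the block $T$, let

$$J_i(t):=\frac{(A_T(z_T+t\mathbf e_i)-A_T(z_T))\cdot\mathbf e_i}{E},\qquad J(y):=(J_i(y_i))_i,\qquad\Psi(y):=\sum_i\int_0^{y_i}J_i(t)\,dt.$$

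Although $A$ may have no potential, $J$ is the gradient of the convex function $\Psi$. Set

$$R(w,h):=\Psi(w+h)-\Psi(w)-(J(w),h)=\sum_i\int_0^{h_i}\big(J_i(w_i+s)-J_i(w_i)\big)\,ds.$$

Let $R_T$ be the contribution of the block $T$. If $|w_T|,|h_T|\le t$ with $t>0$, then (1.1) and (2.4), applied to the integrands, give

$$c\Big(\frac{|h_T|}t\Big)^{1+1/\alpha}\varphi_T(t)\le R_T(w,h)\le C\Big(\frac{|h_T|}t\Big)^{1+\alpha}\varphi_T(t). \tag{2.9}$$

In particular, $\Psi\simeq\Phi$. Used with the base point $z^*$, this shows that $D(\cdot,z^*)$ is equivalent to a convex function. So there is $C_0=C_0(\delta,k)$ such that any points $z_1,\dots,z_n$ satisfy

$$D\Big(\frac1n\sum_jz_j,\,z^*\Big)\le\frac{C_0}n\sum_jD(z_j,z^*). \tag{2.10}$$

**Lemma 2.2.** *Let* (A1) *hold, let $\rho\ge1$, and put $q:=(1+1/\alpha)(2+1/\alpha)$. There is $K=K(\rho,\delta,k)\ge1$ such that, for $\|w\|\le\rho$ and $h\in\mathbb R^m$,*

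(i) $|(A(z+w)-A(z),h)|\le KE\|h\|$,

(ii) $R(w,h)\le K\|h\|^{1+\alpha}$ *if* $\|h\|\le1$,

(iii) $R(w,h)\ge K^{-1}\min\{\|h\|,\|h\|^q\}$.

*Moreover, for all $w,y\in\mathbb R^m$,*

(iv) $\Phi(w)\le C\,(R(w,y-w)+\Phi(y))$.

*Proof.* For (i), assume that $\|h\|=1$ and use (2.7) together with $g_T(s)\,t\le\varphi_T(s)+\varphi_T(t)$.

For (ii), write $h=\lambda\hat h$ with $\|\hat h\|=1$ and $0\le\lambda\le1$. Then (2.9) with $t=\max\{|w_T|,|\hat h_T|\}$ gives $R(w,h)\le C\lambda^{1+\alpha}(\Phi(w)+1)$.

For (iii), first let $0<\|h\|\le1$. Given $\mu\in(0,1]$, the blocks with $|h_T|\le\mu|w_T|$ contribute at most $C\mu\Phi(w)$ to $\Phi(h)$. Take $\mu:=c\,\Phi(h)/(1+\Phi(w))$, with $c$ so small that this contribution is at most $\Phi(h)/2$. On the other blocks, (2.9) with $t=\max\{|w_T|,|h_T|\}$ gives $R_T\ge c\mu^{1+1/\alpha}\varphi_T(|h_T|)$. Therefore $R(w,h)\ge c\mu^{1+1/\alpha}\Phi(h)$, and (2.8) yields (iii). For $\|h\|>1$, convexity gives $R(w,h)\ge\|h\|\,R(w,h/\|h\|)$.

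For (iv), if $|w_T|>2|y_T|$, then (2.9) with $t=2|w_T|$ gives $R_T(w,y-w)\ge c\varphi_T(|w_T|)$. Otherwise $\varphi_T(|w_T|)\le C\varphi_T(|y_T|)$. □

Spectral equivalence is replaced by the following notion. A *preconditioner of quality* $\gamma\ge1$ is a procedure that, given $z$, $E$ and $r\in\mathbb R^m$, returns $p=P(r)$ with

$$p\in V,\qquad\|p\|\le1,\qquad(r,p)\ge\|r\|_*/\gamma. \tag{2.11}$$

One cycle of our iteration has parameters $n\in\mathbb N$ and $\tau,\beta>0$.

**Cycle.** Given $z$ and $E$, set $w_0:=0$ and $s_0:=0$. For $j=0,\dots,n-1$:

1. Set $s_{j+1}:=s_j+(\tau/E)\,A(z+w_j)$ and $w:=w_j$.
2. Compute $r:=s_{j+1}+J(w)$ and $p:=P(r)$.
3. If $(r,p)>\tau/\gamma$, replace $w$ by $w-\beta p$ and return to step 2. Otherwise set $w_{j+1}:=w$.

The result is $z^+:=z+\frac1n\sum_{j=0}^{n-1}w_j$.

**Theorem 2.3.** *Let* (A1) *hold and let $P$ be a preconditioner of quality $\gamma$. There are parameters $n,\tau,\beta$, depending only on $\delta$, $k$ and $\gamma$, with the following property. If $z\in z^0+V$ and $D(z,z^*)\le E$, then $z^+\in z^0+V$ and*

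$$D(z^+,z^*)\le E/2,\qquad |z_T^+-z_T|\le C\varphi_T^{-1}(1)\quad\text{for all }T.$$

*The cycle uses at most $C\gamma^{1+1/\alpha}$ applications of $P$ and evaluations of each $A_T$.*

*Proof.* Let $y:=z^*-z\in V$. By (2.7) and (2.8), $\|y\|\le C$ and $\Psi(y)\le C_1$ for a constant $C_1$. Define

$$L_j(w):=\Psi(w)+(s_j,w),\qquad\Delta_j:=L_j(y)-L_j(w_j).$$

Then $\Delta_0=\Psi(y)\le C_1$. We shall take $\tau\le1$.

The stopping rule and (2.11) give $\|s_j+J(w_j)\|_*\le\tau$, and this also holds for $j=0$. By Lemma 2.2(iv),

$$\Delta_j=R(w_j,y-w_j)+(s_j+J(w_j),y-w_j)\ge c\,\Phi(w_j)-C(1+\|w_j\|).$$

Since $\Phi$ grows superlinearly by (2.8), there are constants $C_2$ and $\rho\ge\max\{1,\|y\|\}$, depending only on $\delta$ and $k$, such that

$$\Delta_j\ge-C_2,\qquad\text{and}\qquad\Delta_j\le C_1+1\ \Longrightarrow\ \|w_j\|\le\rho. \tag{2.12}$$

Choose $\rho'=C(\rho+1)$ such that $\|w+h\|\le\rho'$ whenever $\|w\|\le\rho$ and $\|h\|\le1$. Let $K$ be the constant of Lemma 2.2 for $\rho'$. Put

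$$\Theta:=2C_0(C_1+C_2+1),\qquad\tau:=\frac\Theta n,\qquad\eta:=(3K^2\tau)^{1/(q-1)},\qquad\beta:=\Big(\frac{\tau}{2K\gamma}\Big)^{1/\alpha},$$

and fix $n=n(\delta,k)$ so large that $\eta<1$ and $3K\Theta\eta\le1$.

Suppose that $\Delta_j\le C_1+1$, so that $\|w_j\|\le\rho$. As $A(z+y)\in V^\perp$, Lemma 2.2(i) gives $\|A(z+w_j)\|_*\le2KE$. Hence $\|s_{j+1}+J(w_j)\|_*\le3K\tau$. By Lemma 2.2(iii), every $h\in V$ satisfies

$$L_{j+1}(w_j+h)-L_{j+1}(w_j)\ge K^{-1}\min\{\|h\|,\|h\|^q\}-3K\tau\|h\|\ge-3K\tau\eta. \tag{2.13}$$

The middle expression is positive when $\|h\|>\eta$. So every $w\in V$ with $L_{j+1}(w)\le L_{j+1}(w_j)$ has $\|w\|\le\rho'$. If step 3 updates such a $w$, then Lemma 2.2(ii) gives

$$L_{j+1}(w-\beta p)\le L_{j+1}(w)-\frac{\beta\tau}\gamma+K\beta^{1+\alpha}=L_{j+1}(w)-\frac{\beta\tau}{2\gamma}.$$

By (2.13), the inner loop therefore stops after at most $6K\gamma/\beta\le C\gamma^{1+1/\alpha}$ updates. Using (2.13) once more,

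$$\Delta_{j+1}\le L_{j+1}(y)-L_{j+1}(w_j)+3K\tau\eta=\Delta_j-\frac\tau E\,D(z+w_j,z^*)+3K\tau\eta. \tag{2.14}$$

Since $3Kn\tau\eta\le1$, induction shows that $\Delta_j\le C_1+1$ for all $j\le n$. Summing (2.14) and using (2.12), we obtain

$$\frac1n\sum_{j=0}^{n-1}D(z+w_j,z^*)\le\frac{(C_1+C_2+1)E}{\Theta}=\frac E{2C_0}.$$

Now (2.10) gives $D(z^+,z^*)\le E/2$. Finally, $\|w_j\|\le\rho$ implies $|(w_j)_T|\le\rho\,\varphi_T^{-1}(1)$, which proves the second estimate. □

## 3. Preconditioning by nonlinear networks

Theorem 2.3 holds for every subspace $V$. To obtain a fast preconditioner we need more structure. A *tension* of a directed multigraph is a vector $y$ on its arcs of the form $y_e=v(\text{head of }e)-v(\text{tail of }e)$, for some function $v$ on the vertices.

**(A2)** The $m$ coordinates are the arcs of a given connected directed multigraph $G$, and $V$ is the space of tensions of $G$.

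Then $V^\perp$ is the space of circulations. An *operation* means a real arithmetic operation, a comparison, an operation on integers of $O(\log m)$ bits, or one evaluation of a block $A_T$.

We use two published results. Consider a minimum cost flow problem with at most $n$ arcs, whose demands, capacities and costs are integers of modulus $n^{O(1)}$.

- It can be solved exactly by a deterministic algorithm in time $n^{1+o(1)}$ [5]; see also [7].
- If the graph is planar, it can be solved exactly by a randomized algorithm in expected time $n\log^{O(1)}n$ [10].

Let $z$ and $E$ be fixed. The *radius* $\ell_T$ is the smallest integer power of two with $\varphi_T(\ell_T)>1$. We put $\ell_e:=\ell_T$ for the arcs $e$ of the block $T$. Since $\varphi_T(\ell_T)\simeq1$, (2.7) and (2.8) give

$$\max_e\frac{|y_e|}{\ell_e}\le\|y\|\le Cm\max_e\frac{|y_e|}{\ell_e}. \tag{3.1}$$

Let $F$ be a minimum spanning tree of $G$ for the weights $\ell_e$. For $r\in\mathbb R^m$, let $r^F$ be the unique vector supported on $F$ with $r-r^F\in V^\perp$. Both can be computed in $O(m\log m)$ operations.

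**Lemma 3.1.** *Under* (A1) *and* (A2),

$$\|r\|_*\le\sum_{e\in F}|r_e^F|\,\ell_e\le Cm^2\|r\|_*.$$

*Proof.* We have $(r,y)=(r^F,y)$ for $y\in V$, so the first inequality follows from (3.1). For the second, let $e\in F$. Let $y$ be the tension of the function that equals $\ell_e$ on one component of $F\setminus\{e\}$ and zero on the other. Since $F$ is minimal, every arc between the two components has radius at least $\ell_e$. Hence $\|y\|\le Cm$, and $|r_e^F|\ell_e=|(r,y)|\le Cm\|r\|_*$. □

We first treat networks whose resistors are of polynomially related sizes.

**Lemma 3.2.** *Let $H$ be a directed multigraph with at most $2m$ arcs. For each arc, let $g_e$ be positive and nondecreasing on $(0,\infty)$, computable in $O(1)$ operations, and such that*

$$g_e(\lambda t)\le C\omega(\lambda)g_e(t),\qquad m^{-C}\le g_e(1)\le m^C.$$

*Put $\Phi_H(y):=\sum_e|y_e|\,g_e(|y_e|)$. Given $r$, one can compute a tension $p$ with $\Phi_H(p)\le1$ and*

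$$(r,p)\ge cM,\qquad M:=\sup\{(r,y):\ y\text{ a tension},\ \Phi_H(y)\le1\},$$

*in $m^{1+o(1)}$ operations. If $H$ is planar, an expected number of $m\log^{O(1)}m$ operations suffices.*

*Proof.* The set $\{\Phi_H\le1\}$ lies between the cubes with center zero and radii $m^{-C}$ and $m^C$. By subtracting a circulation, we may assume that $r$ is supported on a spanning forest. If then $r=0$, we return $p=0$. Otherwise we normalize $\max_e|r_e|=1$. Testing with a cut, as in Lemma 3.1, gives $m^{-C}\le M\le m^C$.

We round the entries of $r$ to multiples of a power of two of size $m^{-O(1)}$. On $\{\Phi_H\le1\}$ this changes $(r,y)$ by an arbitrarily small fixed fraction of $M$. It therefore suffices to treat the rounded vector.

*Piecewise linear costs.* Let $b=O(\log m)$ be a sufficiently large integer. For $|i|\le b$, let $u_{e,i}$ be the power of two in $[g_e(2^i),2g_e(2^i))$. Define the convex function

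$$\psi(y):=\sum_e\sum_{|i|\le b}u_{e,i}\,(|y_e|-2^i)_+ .$$

Since $\sum_{2^i<t}g_e(2^i)\le Cg_e(t)$, we have $\psi\le C\Phi_H$.

Conversely, let $\psi(y)\le1$. For large $b$ this forces $|y_e|\le2^{b+1}$ for all $e$, and the arcs with $|y_e|\le2^{1-b}$ contribute at most $1$ to $\Phi_H(y)$. For any other arc, the term with $2^{i+1}<|y_e|\le2^{i+2}$ is at least $c|y_e|g_e(|y_e|)$. Hence $\Phi_H(y)\le C$.

Each of the sets $\{\psi\le1\}$ and $\{\Phi_H\le1\}$ is thus contained in a constant multiple of the other. It remains to attain a fixed fraction of

$$M':=\max\{(r,y):\ y\text{ a tension},\ \psi(y)\le1\}\simeq M.$$

For $\lambda>0$, let $y_\lambda$ maximize $\lambda(r,y)-\psi(y)$ over all tensions, and put $p_\lambda:=y_\lambda/(1+\psi(y_\lambda))$. By convexity, $\psi(p_\lambda)\le1$. If $2\le\lambda M'\le4$, the maximum is at least $1$, and so

$$(r,p_\lambda)\ge1/\lambda\ge M'/4.$$

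We try all powers of two $\lambda$ in a range $[m^{-C},m^C]$ that contains such a value, and keep the best $p_\lambda$.

*Existence and computation of $y_\lambda$.* Replace each arc $e$ by two opposite arcs for every $|i|\le b$, each of cost $2^i$ and capacity $u_{e,i}$. Consider flows $x$ that have the same net inflow as $\lambda r$ at every vertex. For any such flow and any tension $y$,

$$\lambda(r,y)-\psi(y)\le\operatorname{cost}(x).$$

Equality holds if the increase of the underlying function $v$ along each arc of the residual graph of $x$ is at most the cost of that arc.

Take $b$ so large that $u_{e,b}>\lambda\sum_{e'}|r_{e'}|$ for all $e$ and all $\lambda$ that we try. The flow problem is then feasible. An optimal flow $x$ is acyclic, because the costs are positive, so it does not saturate the arcs with $i=b$. Its residual graph is therefore strongly connected on each component of $H$, and it has no negative cycle. The shortest path distances $v$ from one root in each component yield equality, and hence give $y_\lambda$.

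These distances are found by a second minimum cost flow problem in the residual graph. Each root sends one unit to every other vertex of its component, and all capacities equal the number of vertices. In an optimal flow, the cost of each arc in use equals the increase of $v$ along it, and every vertex can be reached from its root through such arcs. A graph search thus determines $v$.

Altogether we solve $O(\log m)$ flow problems with $O(m\log m)$ arcs. After scaling by powers of two, their data are integers of modulus $m^{O(1)}$. We may drop loops and subdivide parallel arcs, and the graphs are planar if $H$ is. The remaining work is $O(m\log^2m)$. □

In general the radii vary over an unbounded range. We contract short arcs and delete long ones, as is customary in graph algorithms. The point is to do so at all scales simultaneously while losing only a constant factor.

**Theorem 3.3.** *Let* (A1) *and* (A2) *hold, and let the radii be known. There is a deterministic preconditioner of quality $\gamma=\gamma(\delta,k)$ whose application takes $m^{1+o(1)}$ operations. If $G$ is planar, a randomized version takes $m\log^{O(1)}m$ operations in expectation. These bounds do not depend on the radii.*

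*Proof.* Let $Q:=C_3m^4$, where $C_3\ge2$ is a large constant. Sort the radii and put

$$t_0:=0,\qquad t_i:=Q\min\{\ell_e:\ \ell_e>t_{i-1}\},$$

until all arcs are exhausted. An arc has *level* $i$ if $t_{i-1}<\ell_e\le t_i$. Such an arc satisfies $\ell_e\ge t_i/Q$, and we have $t_i>Qt_{i-1}$.

Form $H_i$ from $G$ by contracting the arcs of level below $i$, deleting those of level above $i+1$, and dropping isolated vertices. The disjoint union $H$ of these graphs has at most $2m$ arcs, and it is planar if $G$ is. It can be built in $O(m\log m)$ operations by processing the levels in increasing order.

A tension of $H$ is a family $\hat y=(y^i)_i$ of tensions of the $H_i$. We extend each $y^i$ by zero to all arcs of $G$. With $T(e)$ the block containing $e$, define

$$\Phi_H(\hat y):=\sum_i\sum_{e\in H_i}\Big[\varphi_{T(e)}(|y_e^i|)+\Big(\frac{y_e^i}{m^2t_i}\Big)^2\Big].$$

At $|y^i_e|=t_i$, the bracket lies between $m^{-4}$ and $m^C$. So Lemma 3.2 applies in the variables $y^i/t_i$.

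Let $S\hat y:=\sum_iy^i$, and let $\Pi\hat y\in V$ be the tension of $G$ that agrees with $S\hat y$ on $F$. Then

$$(r,\Pi\hat y)=(r^F,S\hat y). \tag{3.2}$$

We apply Lemma 3.2 to this linear functional of $\hat y$ and obtain a tension $\hat p$. We claim that $p:=c\,\Pi\hat p$ satisfies (2.11). This follows from the next two estimates.

*If $\Phi_H(\hat y)\le1$, then $\|\Pi\hat y\|\le C$.* By (2.7) we have $\|S\hat y\|\le C$. Also $|y_e^i|\le m^2t_i$ for all $e$ and $i$. Let $e\notin F$ have level $l$. Then $(\Pi\hat y)_e$ is the signed sum of $S\hat y$ along the path in $F$ that joins the ends of $e$. All arcs of this path have level at most $l$. Consider the contribution of each $y^i$ to the sum.

- For $i>l$ it is zero.
- For $i\in\{l-1,l\}$, the path and $e$ form a closed walk in $H_i$, so it equals $y_e^i$.
- The indices $i\le l-2$, if there are any, together contribute at most $2m^3t_{l-2}\le2m^3\ell_e/Q\le\ell_e/m$ in modulus.

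Hence $|(\Pi\hat y-S\hat y)_e|\le\ell_e/m$, and (3.1) gives the estimate.

*The supremum of* (3.2) *over $\{\Phi_H\le1\}$ is at least $c\|r\|_*$.* Take $y\in V$ with $\|y\|\le1$ and $(r,y)=\|r\|_*$, and let $v$ be a function with tension $y$. Let $I_e\subset\mathbb R$ be the interval between the values of $v$ at the ends of $e$. Let $U_i$ be the union of the $I_e$ over all arcs of level at most $i$, so that $U_i=\emptyset$ for $i\le0$. Since $|I_e|=|y_e|\le\ell_e$, we have $|U_i|\le mt_i$ for $i\ge1$.

Compose $v$ with a primitive of the indicator function of $U_i\setminus U_{i-1}$. The resulting tension of $G$ has the entries

$$\operatorname{sign}(y_e)\,|I_e\cap(U_i\setminus U_{i-1})|.$$

It vanishes on the arcs of level below $i$, so it restricts to a tension $y^i$ of $H_i$. From $|y_e^i|\le\min\{|y_e|,mt_i\}$ we get $\Phi_H(\hat y)\le2k+1$. For an arc $e$ of level $l$,

$$|(y-S\hat y)_e|=|I_e\cap U_{l-2}|\le m\ell_e/Q.$$

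By Lemma 3.1, and for $C_3$ large enough,

$$(r^F,S\hat y)\ge(1-Cm^3/Q)\|r\|_*\ge\tfrac12\|r\|_*.$$

Dividing $\hat y$ by $2k+1$ proves the estimate. □

We now assemble the solver.

**Theorem 3.4.** *Let* (A1) *and* (A2) *hold, and let $0<\varepsilon\le1/2$. Suppose that $\Lambda\ge16$ is given such that $D(z^0,z^*)$ and all the numbers $(A_T(z_T^0+\mathbf e_1)-A_T(z_T^0))\cdot\mathbf e_1$ lie in $[\Lambda^{-1},\Lambda]$. Then a deterministic algorithm computes $z\in z^0+V$ and $j\in V^\perp$ with*

$$D(z,z^*)+D(A^{-1}(j),z^*)\le\varepsilon\,D(z^0,z^*)$$

*in $m^{1+o(1)}\log(1/\varepsilon)+O(m\log m\,(\log\log\Lambda)^2)$ operations. If $G$ is planar, a randomized version has this expected cost with $m\log^{O(1)}m$ in place of $m^{1+o(1)}$.*

*Proof.* For $z\in z^0+V$ and $E>0$, consider the test

$$\sum_{e\in F}|A(z)_e^F|\,\ell_e\le C_4m^2E. \tag{3.3}$$

If $D(z,z^*)\le E$, then $\|A(z)\|_*\le CE$ by Lemma 2.2(i). By Lemma 3.1, (3.3) then holds for a suitable constant $C_4$. Conversely, suppose that (3.3) holds, and let $y:=z^*-z$. Then

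$$cE\,\Phi(y)\le D(z,z^*)=-(A(z),y)\le C_4m^2E\,\|y\|.$$

By (2.8), this gives $\|y\|\le m^C$, and hence $D(z,z^*)\le m^{C_5}E$ for a constant $C_5$.

*Initialization.* Let $z=z^0$ and $D_0:=D(z^0,z^*)$. If $|\log E|\le C\log(m\Lambda)$, then (2.7) gives $|\log\ell_T|\le C\log(m\Lambda)$. So each radius is found by bisection on its exponent in $O(\log\log(m\Lambda))$ operations. The required powers of two are formed from the numbers $2^{2^i}$, which we compute once by repeated squaring.

We also bisect on the exponent of $E$. We maintain integers $i_-<i_+$ with

$$2^{i_-}<D_0\le m^{C_5}2^{i_+},$$

starting from values of size $O(\log\Lambda)$. A trial exponent replaces $i_+$ if (3.3) holds, and $i_-$ otherwise. After $O(\log\log\Lambda)$ trials we have $i_+=i_-+1$. Then $E_0:=m^{C_5}2^{i_+}$ satisfies $D_0\le E_0\le2m^{C_5}D_0$. This stage, including the radii for $E_0$, costs $O(m\log m\,(\log\log\Lambda)^2)$ operations.

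*Iteration.* Starting from $(z^0,E_0)$, we repeat $(z,E)\mapsto(z^+,E/2)$, using the preconditioner of Theorem 3.3. By Theorem 2.3, the bound $D(z,z^*)\le E$ is preserved, and $|z_T^+-z_T|\le C\ell_T$. By (2.4) and (2.7), each radius changes by a bounded factor in one cycle. It can therefore be updated in $O(1)$ operations.

*Recovery of $j$.* At the end we put $j:=A(z)-A(z)^F\in V^\perp$. Let $z':=A^{-1}(j)$, which is used only in the analysis. By (3.3),

$$|A_T(z_T')-A_T(z_T)|\le Cm^2E/\ell_T,$$

and (2.7) gives $|z'_T-z_T|\le m^C\ell_T$. From $D(z,z^*)\le E$ we also have $|z_T-z_T^*|\le C\ell_T$ and $|A_T(z_T)-A_T(z_T^*)|\le CE/\ell_T$. Hence $D(z',z^*)\le m^CE$. Thus $O(\log(m/\varepsilon))$ cycles suffice, and the cost bounds follow from Theorems 2.3 and 3.3. □

## 4. Application to a quasilinear dual-dual mixed method

### 4.1. The model problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded, connected Lipschitz polyhedron with boundary $\Gamma$ and outer normal $\nu$. Given integrable data $f$ and $u_D$, we consider

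$$-\operatorname{div}a(x,\nabla u)=f\quad\text{in }\Omega,\qquad u=u_D\quad\text{on }\Gamma. \tag{4.1}$$

Let $\mathcal T_h$ be a conforming, shape-regular mesh of $N$ simplices $T$ with diameters $h_T$. It need not be quasi-uniform. We assume that $a(\cdot,\xi)$ is integrable for every $\xi$, that $a(x,\cdot)$ is nonconstant for every $x$, and that

$$(a(x,\xi)-a(x,\eta))\cdot(\xi-\eta)\ge\delta\,|a(x',\xi)-a(x',\eta)|\,|\xi-\eta| \tag{4.2}$$

for all $\xi,\eta\in\mathbb R^d$ and all $x,x'$ in the interior of the same element. If $a$ does not depend on $x$ within the elements, this is just (1.1). No relation between the laws of different elements is required.

In this section, constants depend only on $\delta$, $d$ and the shape regularity of the mesh.

### 4.2. The Galerkin scheme

We use the spaces of [12]. Let $\mathcal{RT}_0(T):=\{\xi+sx:\ \xi\in\mathbb R^d,\ s\in\mathbb R\}$. The space $X_{1,h}$ consists of the fields that belong to $\mathcal{RT}_0(T)$ on every element. Further, $M_{1,h}:=X_{1,h}\cap H(\operatorname{div};\Omega)$, and $M_h$ is the space of piecewise constants.

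The dual-dual scheme seeks $(\boldsymbol\theta_h,\boldsymbol\sigma_h,u_h)\in X_{1,h}\times M_{1,h}\times M_h$ such that

$$\begin{aligned}
\int_\Omega a(x,\boldsymbol\theta_h)\cdot\boldsymbol\zeta-\int_\Omega\boldsymbol\sigma_h\cdot\boldsymbol\zeta&=0,\\
-\int_\Omega\boldsymbol\theta_h\cdot\boldsymbol\tau-\int_\Omega u_h\operatorname{div}\boldsymbol\tau&=-\int_\Gamma u_D\,\boldsymbol\tau\cdot\nu,\\
-\int_\Omega v\operatorname{div}\boldsymbol\sigma_h&=\int_\Omega fv
\end{aligned} \tag{4.3}$$

for all $(\boldsymbol\zeta,\boldsymbol\tau,v)$ in the same space. The distance induced by the law is

$$\mathcal D(\boldsymbol\theta,\boldsymbol\theta'):=\int_\Omega(a(x,\boldsymbol\theta)-a(x,\boldsymbol\theta'))\cdot(\boldsymbol\theta-\boldsymbol\theta').$$

For linear laws this is the squared energy norm of the difference. For the $p$-Laplacian it is equivalent to the usual quasi-norm error quantity [3, 8].

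For each face $S$ of $T$, let $\boldsymbol\tau_{T,S}\in\mathcal{RT}_0(T)$ have outward flux one through $S$ and zero through the other faces. We represent $\boldsymbol\theta\in X_{1,h}$ by the coordinates

$$z_{T,S}:=\int_T\boldsymbol\theta\cdot\boldsymbol\tau_{T,S}.$$

Then (4.3) has the form (2.1), with $k=d+1$. If $z$ and $y$ represent $\boldsymbol\theta$ and $\boldsymbol\zeta$, the blocks of $A_1$ are given by

$$A_{1,T}(z_T)\cdot y_T=\int_Ta(x,\boldsymbol\theta)\cdot\boldsymbol\zeta. \tag{4.4}$$

One evaluation of such an element vector counts as one operation. The right-hand sides of (4.3) are assumed to be assembled.

### 4.3. The iterative solver

We call $\boldsymbol\theta^0\in X_{1,h}$ *admissible* if it satisfies the second equation of (4.3) together with some element of $M_h$. For instance, one can set $z_{T,S}$ equal to the mean of $u_D$ on $S$ for boundary faces, and to zero otherwise.

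Let $\boldsymbol\zeta_T$ be the field supported on $T$ with coordinates $\mathbf e_1$. For $\boldsymbol\sigma\in M_{1,h}$, let $\boldsymbol\theta(\boldsymbol\sigma)$ be the solution of the first equation of (4.3) with $\boldsymbol\sigma$ in place of $\boldsymbol\sigma_h$. It serves only to measure the error of the flux, and it is never computed.

**Theorem 4.1.** *Under the assumptions of subsection* 4.1, *the scheme* (4.3) *has a unique solution. Let $\boldsymbol\theta^0$ be admissible and let $0<\varepsilon\le1/2$. Suppose that $\Lambda\ge16$ is given such that $\mathcal D(\boldsymbol\theta^0,\boldsymbol\theta_h)$ and all $\mathcal D(\boldsymbol\theta^0+\boldsymbol\zeta_T,\boldsymbol\theta^0)$ lie in $[\Lambda^{-1},\Lambda]$.*

*Then a deterministic algorithm, which accesses the law only through* (4.4), *computes $(\tilde{\boldsymbol\theta},\tilde{\boldsymbol\sigma},\tilde u)\in X_{1,h}\times M_{1,h}\times M_h$ satisfying the second and third equations of* (4.3) *exactly, with*

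$$\mathcal D(\tilde{\boldsymbol\theta},\boldsymbol\theta_h)+\mathcal D(\boldsymbol\theta(\tilde{\boldsymbol\sigma}),\boldsymbol\theta_h)\le\varepsilon\,\mathcal D(\boldsymbol\theta^0,\boldsymbol\theta_h).$$

*The number of operations is*

$$N^{1+o(1)}\log(1/\varepsilon)+O\big(N\log N\,(\log\log\Lambda)^2\big).$$

*If $d=2$ and $\Omega$ is simply connected, a randomized version has this expected cost with $N\log^{O(1)}N$ in place of $N^{1+o(1)}$. The implied constants depend only on $\delta$, $d$ and the shape regularity.*

The proof requires that $\delta$-monotonicity survive the integration in (4.4). This is not automatic, since $\boldsymbol\theta$ varies within an element, and the law may be singular or degenerate at some of its values. What helps is that a field in $\mathcal{RT}_0(T)$ is either constant or a homothety.

**Lemma 4.2.** *The maps $A_{1,T}$ are nonconstant and $\delta'$-monotone, where $\delta'>0$ depends only on $\delta$, $d$ and the shape regularity.*

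*Proof.* Fix $x'$ in the interior of $T$, and put $a_T:=a(x',\cdot)$. Let $\boldsymbol\theta$ and $\boldsymbol\zeta\ne0$ in $\mathcal{RT}_0(T)$ have coordinates $z_T$ and $y_T$. Put

$$r:=\|\boldsymbol\zeta\|_{L^\infty(T)},\qquad w:=|a_T(\boldsymbol\theta+\boldsymbol\zeta)-a_T(\boldsymbol\theta)|.$$

Shape regularity gives $|y_T|\simeq h_Tr$. By (4.2),

$$(A_{1,T}(z_T+y_T)-A_{1,T}(z_T))\cdot y_T\ge\delta\int_Tw\,|\boldsymbol\zeta|>0,\qquad|A_{1,T}(z_T+y_T)-A_{1,T}(z_T)|\le\frac C{h_T}\int_Tw.$$

It therefore suffices to prove that

$$r\int_Tw\le C\int_Tw\,|\boldsymbol\zeta|. \tag{4.5}$$

Let $g(\xi,t):=(a_T(\xi+t\mathbf e_1)-a_T(\xi))\cdot\mathbf e_1$. We claim that the mean of $g(\cdot,r)$ over an axis-parallel cube with center $\xi_0$ and side $b$ is comparable to

$$\frac r{\hat b}\,g(\xi_0,\hat b),\qquad\hat b:=\max\{b,r\}. \tag{4.6}$$

For $b\le r$ this follows from (2.4). For $b>r$ we use the telescoping identity

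$$\int_0^bg(\xi+s\mathbf e_1,r)\,ds=\int_0^rg(\xi+s\mathbf e_1,b)\,ds$$

on each segment that crosses the cube in the direction $\mathbf e_1$. By (2.4), the integrand on the right is comparable to $g(\xi_0,b)$. This proves the claim. By (2.3), the quantity (4.6) changes by a bounded factor when $b$ does.

The convex function $|\boldsymbol\zeta|$ attains the value $r$ at a vertex of $T$, and the Lipschitz constant of $\boldsymbol\zeta$ is at most $2r/h_T$. So $|\boldsymbol\zeta|\ge r/2$ on the copy of $T$ shrunk by the factor $1/4$ towards that vertex. This copy contains an axis-parallel cube $\mathcal Q$ of side $ch_T$. The concentric cube $\mathcal Q'$ of side $2h_T$ contains $T$. By (2.3),

$$w\le Cg(\boldsymbol\theta,r)\ \text{ on }T,\qquad w\ge c\,g(\boldsymbol\theta,r)\ \text{ on }\mathcal Q.$$

The polynomial $\boldsymbol\theta$ is either constant, or it maps $\mathcal Q$ and $\mathcal Q'$ onto concentric axis-parallel cubes with the same ratio of sides. Therefore

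$$\int_Tw\le C\int_{\mathcal Q'}g(\boldsymbol\theta,r)\le C\int_{\mathcal Q}g(\boldsymbol\theta,r)\le\frac Cr\int_Tw\,|\boldsymbol\zeta|,$$

which is (4.5). □

*Proof of Theorem 4.1.* Lemma 4.2 gives (A1), with $\delta'$ in place of $\delta$. It remains to verify (A2).

The vertices of $G$ are the elements, the interior faces, and one vertex that represents all boundary faces. For every face $S$ of $T$ there is an arc from $T$ to the vertex of $S$. This graph is connected and has $(d+1)N$ arcs. It is a subdivision of the dual graph of the mesh, which also underlies the preconditioner $BB^*$ of [12]. It is planar when $d=2$ and $\Omega$ is simply connected.

Testing the second equation of (4.3) with the basis functions of $M_{1,h}$ gives

$$z_{T,S}+u_T=z_{T',S}+u_{T'}\quad(S=T\cap T'),\qquad z_{T,S}+u_T=\frac1{|S|}\int_Su_D\quad(S\subset\Gamma).$$

Equivalently, $z_{T,S}=\lambda_S-u_T$ for some face values $\lambda_S$ that are prescribed on $\Gamma$. Hence $V$ is the space of tensions of $G$.

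Represent a flux field by its outward fluxes $j_{T,S}$. The first equation of (4.3) then reads $A_1(z)=j$. Membership in $M_{1,h}$ and the third equation read

$$j_{T,S}+j_{T',S}=0\quad(S=T\cap T'),\qquad\sum_{S\subset\partial T}j_{T,S}=-\int_Tf.$$

One solution $j^0$ of these conservation laws is found on a spanning tree in $O(N)$ operations, and the set of all solutions is $j^0+V^\perp$. So (4.3) is equivalent to (2.2) with $A=A_1-j^0$, and it has a unique solution.

Theorem 3.4 now provides $z$ and a circulation $j$. Let $\tilde{\boldsymbol\theta}$ have the coordinates $z$, and let $\tilde{\boldsymbol\sigma}$ have the fluxes $j^0+j$. We recover $\tilde u$ from $z_{T,S}=\lambda_S-\tilde u_T$ along a spanning tree. The field $\boldsymbol\theta(\tilde{\boldsymbol\sigma})$ has the coordinates $A^{-1}(j)$, and $\mathcal D$ corresponds to $D$ by (4.4). The assertions follow. □

The same solver applies to the standard primal discretization.

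**Corollary 4.3.** *Under the assumptions of subsection* 4.1, *let $u_h$ be the continuous, piecewise linear Galerkin solution of* (4.1) *with prescribed nodal boundary values. From any such piecewise linear function $u^0$ with these boundary values, one can compute another one, $\tilde u$, with*

$$\mathcal D(\nabla\tilde u,\nabla u_h)\le\varepsilon\,\mathcal D(\nabla u^0,\nabla u_h).$$

*The cost bounds are those of Theorem* 4.1, *with $\Lambda$ as in Theorem* 3.4.

*Proof.* In each simplex, take as arcs the $d$ edges that leave one chosen vertex. Identify all boundary vertices. The resulting multigraph is connected, and it is planar if $d=2$ and $\Omega$ is simply connected.

If $z_T$ collects the differences of a piecewise linear function along the arcs of $T$, then its gradient is $L_Tz_T$, for a matrix $L_T$ with bounded condition number. By (4.2), the map

$$z_T\mapsto\int_TL_T^*\,a(x,L_Tz_T)\,dx$$

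is nonconstant and $\delta'$-monotone with $\delta'=\delta/\operatorname{cond}(L_T)$. The load functional can be represented by a vector on a spanning tree. So the Galerkin equations have the form (2.2) with $k=d$, and Theorem 3.4 applies. □

### 4.4. Examples and limitations

The following laws satisfy (4.2).

1. *Linear laws* $a(x,\xi)=\boldsymbol\kappa(x)\xi$, not necessarily symmetric, with $\boldsymbol\kappa(x)\xi\cdot\xi\ge\delta|\boldsymbol\kappa(x')|\,|\xi|^2>0$ for $\xi\ne0$ and $x,x'$ in the same element.

2. *Isotropic laws* $a(x,\xi)=\kappa_T(|\xi|)\xi$ on $T$, where $\kappa_T\in C^1(0,\infty)$ is positive and
$$\delta\le1+t\kappa_T'(t)/\kappa_T(t)\le1/\delta.$$
The Jacobian is symmetric positive definite with condition number at most $1/\delta$, and (4.2) follows by integration along segments. This includes $c_T|\xi|^{p_T-2}\xi$, with arbitrary weights $c_T>0$ and exponents $p_T\in[1+\delta,1+1/\delta]$.

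3. *Sums* of laws that satisfy (4.2), with the same $\delta$. Double phase laws are an example.

4. *Rotated laws* $O_Ta(x,\xi)$, where $a$ satisfies (4.2) and $O_T$ is orthogonal with $|O_T-I|\le\delta/2$. Here $\delta$ is replaced by $\delta/2$. In two dimensions, rotating $|\xi|^{p-2}\xi$ by a small nonzero angle gives a law of Hall type. It has no potential, and for $p\ne2$ it is singular or degenerate at the origin.

Laws of unbounded anisotropy, such as those of minimal surfaces or perfect plasticity, are not covered. Neither are higher order elements, quadrature errors or rounding errors. Our constants grow very rapidly as $\delta\to0$, and the flow algorithms of [5, 10] are of a theoretical nature, so we make no claim about practical running times. Theorem 2.3 does not depend on these algorithms: it accepts any procedure that satisfies (2.11), at a cost polynomial in its quality.

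## References

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva, *Iterative refinement for $\ell_p$-norm regression*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2019, pp. 1405–1424.

[2] A. Kh. Balci, L. Diening and J. Storn, *Relaxed Kačanov scheme for the $p$-Laplacian with large exponent*, SIAM J. Numer. Anal., 61 (2023), pp. 2775–2794.

[3] J. W. Barrett and W. B. Liu, *Finite element approximation of the $p$-Laplacian*, Math. Comp., 61 (1993), pp. 523–537.

[4] E. G. Boman, B. Hendrickson and S. Vavasis, *Solving elliptic finite element systems in near-linear time with support preconditioners*, SIAM J. Numer. Anal., 46 (2008), pp. 3264–3284.

[5] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, *A deterministic almost-linear time algorithm for minimum-cost flow*, Proc. IEEE Symposium on Foundations of Computer Science, 2023, pp. 503–514.

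[6] M. Brunner, G. Gantner, C. Lietz and D. Praetorius, *Quasi-optimal complexity of iterative Galerkin methods driven by an elliptic reconstruction error estimator*, arXiv:2605.20057, 2026.

[7] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, Proc. IEEE Symposium on Foundations of Computer Science, 2022, pp. 612–623.

[8] L. Diening and F. Ettwein, *Fractional estimates for non-differentiable elliptic systems with general growth*, Forum Math., 20 (2008), pp. 523–556.

[9] L. Diening, M. Fornasier, R. Tomasi and M. Wank, *A relaxed Kačanov iteration for the $p$-Poisson problem*, Numer. Math., 145 (2020), pp. 1–34.

[10] S. Dong, Y. Gao, G. Goranci, Y. T. Lee, R. Peng, S. Sachdeva and G. Ye, *Nested dissection meets IPMs: planar min-cost flow in nearly-linear time*, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2022; arXiv:2205.01562.

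[11] G. Gantner, A. Haberl, D. Praetorius and S. Schimanko, *Rate optimality of adaptive finite element methods with respect to overall computational costs*, Math. Comp., 90 (2021), pp. 2011–2040.

[12] G. N. Gatica and N. Heuer, *Conjugate gradient method for dual-dual mixed formulations*, Math. Comp., 71 (2002), pp. 1455–1472.

[13] G. N. Gatica and S. Meddahi, *A dual-dual mixed formulation for nonlinear exterior transmission problems*, Math. Comp., 70 (2001), pp. 1461–1480.

[14] A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford, *Sparsifying generalized linear models*, Proc. ACM Symposium on Theory of Computing, 2024.

[15] A. Juditsky and Yu. Nesterov, *Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization*, Stoch. Syst., 4 (2014), pp. 44–80.

[16] L. V. Kovalev, *Quasiconformal geometry of monotone mappings*, J. London Math. Soc. (2), 75 (2007), pp. 391–408.

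[17] S. Loisel, *Efficient algorithms for solving the $p$-Laplacian in polynomial time*, Numer. Math., 146 (2020), pp. 369–400.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] Yu. Nesterov, *Primal-dual subgradient methods for convex problems*, Math. Program., 120 (2009), pp. 221–259.

[20] D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 835–885.
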